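# A Sixth-Root Law for Tracking Drifting Covariances under a Rank Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

ITSPACE (Na & Dy, 2026) aligns a rank-$r$ covariance factor with a target in Bures–Wasserstein (BW) distance using a few cheap updates. It is motivated by changing targets, but its guarantees concern a fixed one. We determine how well any method can follow a changing target on the same budget. The targets $0\preceq\Sigma_t\preceq I_d$ are chosen in advance and move by at most $\delta\le\sqrt r$ in BW distance per round. Each round allows $Kr$ exact matrix–vector products, where $K$ is fixed and $d\ge C_Kr$. We prove that every randomized method has worst-case long-run average excess squared BW distance
$$\Omega\big(\min\{\delta\,r^{1/3}d^{1/6},\ (r\delta)^{2/3}\}\big).$$
For $K\ge2$, an algorithm with a dense state and exact arithmetic attains this bound up to a factor polylogarithmic in $d$ and $1/\delta$. A factor-sized state is more restrictive: if only $wdr$ bits ($w\ge1$) are kept between rounds, the first term of the lower bound can be replaced by $\delta\sqrt{d/w}$. Warm-started ITSPACE has error $\Omega(r^{3/4}\delta^{1/2})$ under every damping schedule in $[0,1]$.

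## 1 Introduction

Adaptation and normalization modules often summarize a feature distribution by a covariance and store it as $X=YY^\top$ with $Y\in\mathbb R^{d\times r}$. When the distribution shifts, the factor must be brought up to date before it is next used. Na & Dy (2026) propose ITSPACE for this task. For a target $\Sigma$ with $Y^\top\Sigma Y\succ0$, their update can be written as
$$Y^+=(1-\alpha)Y+\alpha\,\Sigma Y(Y^\top\Sigma Y)^{-1/2}.\tag{1}$$
It preserves the rank budget, never increases the BW distance to $\Sigma$, and needs only $r$ matrix–vector products with $\Sigma$.

This paper asks how much accuracy a constant number of such updates can buy when the target keeps moving. We allow any algorithm with the same product budget and measure its average excess over the best rank-$r$ covariance.

One might expect known lower bounds for low-rank approximation to answer the question. They concern a single unknown matrix, however, and a long-running method can read a whole matrix in $d/r$ rounds. It can then use this copy as a preconditioner. A lower bound for tracking must renew the difficulty as fast as the method learns, and pay for the renewal out of the drift budget. This competition produces a sixth root of the dimension.

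We prove three results, for fixed $K$, targets $0\preceq\Sigma_t\preceq I$ chosen in advance, BW drift $\delta\le\sqrt r$, and $d\ge C_Kr$.

- **A lower bound for all methods.** With $Kr$ products per round, the error is $\Omega(\min\{\delta r^{1/3}d^{1/6},(r\delta)^{2/3}\})$, even with unlimited memory and computation. The first term is the smaller one when $\delta\le r/\sqrt d$.
- **A price for compact state.** Methods that keep $wdr$ bits have error $\Omega(\min\{\delta\sqrt{d/w},(r\delta)^{2/3}\})$. Iterating (1) with any weights in $[0,1]$ gives error $\Omega(r^{3/4}\delta^{1/2})$, even in exact arithmetic.
- **A matching algorithm.** Two block products per round, a dense state and exact arithmetic attain the first bound up to logarithmic factors. No spectral gap is assumed.

## 2 Background and Related Work

### 2.1 Fixed Targets vs. Drifting Targets

The squared BW distance is
$$W_2^2(X,\Sigma)=\operatorname{tr}X+\operatorname{tr}\Sigma-2\operatorname{tr}(\Sigma^{1/2}X\Sigma^{1/2})^{1/2}$$
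(Bhatia et al., 2019). Under a rank constraint it is minimized by spectral truncation (Bréchet et al., 2023), so alignment to a fixed target is an eigenspace problem. Block Krylov methods solve such problems efficiently (Musco & Musco, 2015). Matrix–vector lower bounds are due to Simchowitz et al. (2018), Braverman et al. (2020) and Bakshi & Narayanan (2023). Zhang et al. (2026) obtain the joint dependence on rank and accuracy, and Dereziński et al. (2026) treat linear systems.

These static bounds are the closest predecessors of ours. We use the observation of Braverman et al. that adaptive products leave a Wishart Schur complement hidden. We add an exponential-moment inequality that limits progress on many possible future targets at once.

Subspace tracking has a long history (Comon & Golub, 1990). Bienstock et al. (2022) prove minimax bounds for drifting covariances observed through samples, under a spectral gap. Chen & Ma (2026) analyze warm-started power iteration under drift. Our access model is that of dynamic trace estimation (Dharangutte & Musco, 2021; Woodruff et al., 2022), where the tracked quantity is linear. The exponent $2/3$ is what one expects from balancing staleness against Krylov convergence. Our main contribution is the dimension-dependent regime, its dependence on rank, and its dependence on memory.

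### 2.2 Compact State vs. Dense State

Memory–query tradeoffs are known for convex optimization (Marsden et al., 2022; Menart et al., 2026). Our memory bound follows the classical pattern of a direct-product estimate and a union bound over states (Borodin & Cook, 1982; Klauck et al., 2007).

Our algorithm is built from known ideas:

- one-pass sketches (Halko et al., 2011; Tropp et al., 2017);
- noisy power iteration (Hardt & Price, 2014) and momentum (Polyak, 1964);
- shift-and-invert with deflation (Garber et al., 2016; Allen-Zhu & Li, 2016);
- greedy quasi-Newton updates (Rodomanov & Nesterov, 2021), and acceleration with a learned matrix (Jiang & Mokhtari, 2023).

We prove the drift-tolerant versions that we need.

## 3 The Tracking Problem and an Algorithm

### 3.1 Problem Setup and Notation

Let $1\le r\le d$ and $0<\delta\le\sqrt r$. A sequence $\Sigma_0,\Sigma_1,\dots$ is *admissible* if
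$$0\preceq\Sigma_t\preceq I_d,\qquad W_2(\Sigma_{t-1},\Sigma_t)\le\delta .$$
The sequence is fixed before the algorithm draws its random seed.

**Trackers.** A *$K$-tracker* knows $d,r,\delta$ and $\Sigma_0$. In round $t$ it obtains at most $Kr$ exact products $\Sigma_tz$, choosing each vector adaptively. It then outputs $X_t\succeq0$ of rank at most $r$. Other computation is free. Running $K$ steps of (1) per round is an example.

A tracker has *$B$ bits of state* if what it carries between rounds takes at most $2^B$ values. It may still read $t$, $\Sigma_0$ and its seed, and its workspace within a round is unlimited.

**Error.** With eigenvalues in decreasing order, define
$$\operatorname{gap}(X,\Sigma)=W_2^2(X,\Sigma)-\sum_{i>r}\lambda_i(\Sigma).$$
This is the numerator of the normalized gap reported by Na & Dy. The error of a tracker is
$$\operatorname{Err}=\limsup_{t_{\max}\to\infty}\ \sup_{(\Sigma_t)\text{ admissible}}\ \frac1{t_{\max}}\sum_{t=1}^{t_{\max}}\mathbb E\operatorname{gap}(X_t,\Sigma_t).$$

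We write
$$n=\frac dr,\qquad \bar\delta=\frac{\delta}{\sqrt r},\qquad \tau_*=\min\{n^{1/6},\bar\delta^{-1/3}\}\ge1,\qquad \ell=\log\frac{3d}{\bar\delta}.$$
Thus $r\bar\delta\tau_*=\min\{\delta r^{1/3}d^{1/6},(r\delta)^{2/3}\}$. A *block product* is a product with $r$ vectors, and $\|\cdot\|$ is the operator norm. The constants $c,C$ are absolute, while $c_K,C_K$ depend only on $K$.

### 3.2 Deriving the Sixth Root

The following calculation is informal. It guides both the hard instance and the algorithm.

Reading the target takes about $n$ rounds, during which it can move by $n\delta$ in Frobenius norm. A change that stays hidden for that long must be spread over about $d$ directions. Its operator norm is then about $\rho=\min\{1,\bar\delta\sqrt n\}$.

With a preconditioner of accuracy $\rho$, an accelerated method reaches error $\rho/\tau^2$ per eigenvalue in $\tau$ rounds. Meanwhile each of $r$ eigenvalues can move by $\bar\delta\tau$. The two errors balance at $\tau=\tau_*$.

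### 3.3 Algorithm

Algorithm 1 uses two block products per round. The first estimates the latest change in the target. Subtracting these estimates lets the second act on a nearly fixed matrix. Appendices A.6–A.8 specify the subroutines.

> **Algorithm 1: Tracking with a learned preconditioner**
>
> Draw a standard Gaussian $\Omega\in\mathbb R^{d\times r}$. Set $\widehat\Sigma=\Sigma_0$, $X=0$ and $T=\Theta(\ell^4\tau_*)$.
>
> In every round, compute $\Sigma_t\Omega$, estimate $\Sigma_t-\Sigma_{t-1}$, and output $X$. Use the second block product in epochs of $2T$ rounds:
>
> 1. **Learn** for $T$ rounds. Repeatedly find $r$ directions where $\widehat\Sigma$ is most inaccurate and correct it there. Keep the preconditioner with the smallest error bound.
> 2. **Refine** for $T$ rounds. Use that preconditioner to compute approximate leading eigenvectors $U$ and eigenvalues $\Theta$.
> 3. Set $X=U\Theta U^\top$.

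### 3.4 Computational Cost

The product budget equals that of two ITSPACE steps per round. Algorithm 1 also stores and factorizes dense $d\times d$ matrices in exact arithmetic. Its purpose is to establish the best attainable error, and we make no claim about running time.

## 4 Theoretical Properties

Throughout, $0<\delta\le\sqrt r$. The proofs are in Appendix A.

### 4.1 A Lower Bound for Every Tracker

**Theorem 4.1 (Sixth-Root Lower Bound).** *If $K\ge1$ and $d\ge C_Kr$, then every $K$-tracker satisfies*
$$\operatorname{Err}\ge c_K\min\{\delta\,r^{1/3}d^{1/6},\ (r\delta)^{2/3}\}.$$

The hard sequences start at $I/2$ and satisfy $I/4\preceq\Sigma_t\preceq I$. The obstruction therefore persists for well-conditioned targets and a perfect initial state.

### 4.2 Compact State

**Theorem 4.2 (Bounded State).** *If $K\ge1$ and $d\ge C_Kr$, then every $K$-tracker with $B$ bits of state satisfies*
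$$\operatorname{Err}\ge c_K\min\Big\{\frac{\delta\sqrt r\,d}{r+\sqrt B},\ (r\delta)^{2/3}\Big\}.$$
*For $B=wdr$ with $w\ge1$, the first term is at least $\frac12\delta\sqrt{d/w}$.*

This covers every method that carries a constant number of $d\times r$ arrays at finite precision, including momentum variants of (1). Proposition A.4 gives the dependence on $K$ in both theorems.

### 4.3 Warm-Started ITSPACE

**Proposition 4.3 (Speed Limit).** *Let $d\ge2r$ and $K\ge1$. There is an admissible sequence on which $K$ steps of (1) per round have long-run average gap at least $c_Kr^{3/4}\delta^{1/2}$. This holds for every initial factor of full column rank and every choice of weights $\alpha\in[0,1]$.*

### 4.4 A Matching Upper Bound

**Theorem 4.4 (Attainability).** *For all $1\le r\le d$, Algorithm 1 is a $2$-tracker with*
$$\operatorname{Err}\le C\ell^6\min\{\delta\,r^{1/3}d^{1/6},\ (r\delta)^{2/3}\}.$$

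For example, take $r=1$, $K=2$ and $\delta=d^{-3/2}$. The results give:

| Method | Error |
|---|---|
| Warm-started ITSPACE, any weights in $[0,1]$ | $\Omega(d^{-3/4})$ |
| Any tracker with $wd$ bits of state | $\Omega(d^{-1}w^{-1/2})$ |
| Best unrestricted tracker | $d^{-4/3}$, up to logarithmic factors |

## 5 Conclusion

For fixed $K\ge2$ and $d\ge C_Kr$, Theorems 4.1 and 4.4 determine the minimax BW tracking error in our model up to logarithmic factors. They show that warm-started ITSPACE can be improved polynomially without more products, and they give the limit of that improvement. In some regimes every method with a factor-sized state of polylogarithmic precision stays polynomially above the limit.

We have not shown that Theorem 4.2 is tight, nor determined the logarithmic factors. The model uses exact products, so sampling noise is a separate question.

## Impact Statement

This work is theoretical and reports no experiments. Its bounds are worst-case and do not predict accuracy on a particular dataset.

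## A Additional Theory: Proofs and Derivations

### A.1 The Gap and Ritz Values

**Lemma A.1.** *Let $U\in\mathbb R^{d\times r}$ have orthonormal columns and let $\Theta\succeq0$. Then*
$$\operatorname{gap}(U\Theta U^\top,\Sigma)=\sum_{i\le r}\big(\lambda_i(\Sigma)-\lambda_i(U^\top\Sigma U)\big)+W_2^2(\Theta,U^\top\Sigma U),\tag{2}$$
*and every summand is nonnegative. For $0\preceq\Sigma,\Sigma'\preceq I$,*
$$\|\Sigma-\Sigma'\|_F\le2W_2(\Sigma,\Sigma'),\qquad W_2^2(\Sigma,\Sigma')\le\|\Sigma-\Sigma'\|_*.$$
*If also $\Sigma,\Sigma'\succeq I/4$, then $W_2(\Sigma,\Sigma')\le\|\Sigma-\Sigma'\|_F$.*

*Proof.* The matrices $U\Theta U^\top\Sigma$ and $\Theta U^\top\Sigma U$ have the same nonzero eigenvalues. This gives (2), and interlacing gives nonnegativity.

Recall that $W_2(\Sigma,\Sigma')=\min\|Y-Y'\|_F$ over square factors $YY^\top=\Sigma$ and $Y'Y'^\top=\Sigma'$ (Bhatia et al., 2019). The first inequality follows from $\Sigma-\Sigma'=(Y-Y')Y^\top+Y'(Y-Y')^\top$.

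For the other two, use the principal square roots as factors. The second is then the Powers–Størmer inequality. For the third, use the eigenbasis of $\Sigma$ on the left and that of $\Sigma'$ on the right. Entry $(i,j)$ of $\Sigma-\Sigma'$ is that of $\Sigma^{1/2}-\Sigma'^{1/2}$ multiplied by $\sqrt{\lambda_i}+\sqrt{\lambda'_j}\ge1$. ∎

### A.2 An Exponential Bound on Adaptive Progress

Let $\mathrm{Wish}_m(k)$ be the law of $GG^\top$ for a standard Gaussian $G\in\mathbb R^{m\times k}$. We use the following case of Muirhead (1982, Theorem 3.2.10).

**Schur complement fact.** If $L\sim\mathrm{Wish}_m(m)$ and $[O,O_\perp]$ is a fixed orthogonal matrix with $O\in\mathbb R^{m\times k}$, then $S'=(O^\top L^{-1}O)^{-1}\sim\mathrm{Wish}_k(k)$. Moreover, $S'$ is independent of $LO_\perp$, and hence of $L-OS'O^\top$.

Fix $p\le d/12$. Let $E$ consist of the first $p$ columns of $I_d$, and put $S=(E^\top L^{-1}E)^{-1}$. Let $\mathbb P_0$ be the law $L\sim\mathrm{Wish}_d(d)$. Define the hard distribution $\mathbb P$ by
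$$\frac{d\mathbb P}{d\mathbb P_0}\propto(\det S)^p.$$
By the Wishart density formula, $S\sim\mathrm{Wish}_p(3p)$ under $\mathbb P$. The law of $L-ESE^\top$ is unchanged.

For a subspace $\mathcal Q$ with basis matrix $Q$, define
$$\Gamma(\mathcal Q)=E^\top Q(Q^\top LQ)^{-1}Q^\top E.$$
Since $y^\top\Gamma(\mathcal Q)y=\max_{z\in\mathcal Q}(2z^\top Ey-z^\top Lz)$, this matrix increases with $\mathcal Q$ and is at most $S^{-1}$.

**Lemma A.2.** *Let a deterministic adaptive algorithm make at most $q\le d/2$ products with $L\sim\mathbb P$, and let $\mathcal Q$ be the span of its queries. Then*
$$\mathbb E\exp\big(p\operatorname{tr}(S\,\Gamma(\mathcal Q))\big)\le\exp(20qp^2/d).$$

*Proof.* By monotonicity, we may assume exactly $q$ orthonormal queries. Let $\mathcal Q_j$ be the span of the first $j$, let $\mathcal F_j$ be their transcript, and put $R_j=S^{-1}-\Gamma(\mathcal Q_j)$. We first work under $\mathbb P_0$.

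*The hidden block.* Let $Q$ be an orthonormal basis of $\mathcal Q_j$, put $m=d-j$, and set
$$Z=Q_\perp-Q(Q^\top LQ)^{-1}Q^\top LQ_\perp,\qquad \widetilde L=Z^\top LZ,\qquad F=Z^\top E.$$
The transcript determines $Z$ and $F$, and $\widetilde L$ is the Schur complement of $Q^\top LQ$. Given $\mathcal F_j$, we have $\widetilde L\sim\mathrm{Wish}_m(m)$. This follows by induction from the Schur complement fact, because the next query $Q_\perp x$ reveals exactly $\widetilde Lx$.

Block inversion gives $R_j=F^\top\widetilde L^{-1}F$. The next query adds the direction $Zx$, which is $L$-orthogonal to $\mathcal Q_j$. Hence
$$R_{j+1}=R_j-\frac{F^\top xx^\top F}{x^\top\widetilde Lx}.$$

*One query.* Suppose inductively that $R_j\succ0$, and condition on $\mathcal F_j$. Let $O$ be an orthonormal basis of the range of $F$, and define
$$S'=(O^\top\widetilde L^{-1}O)^{-1},\qquad u=x^\top OS'O^\top x,\qquad v=x^\top\widetilde Lx-u\ge0.$$
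Then $\det R_j^{-1}$ is a known multiple of $\det S'$, and $FR_j^{-1}F^\top=OS'O^\top$. Therefore
$$\det R_{j+1}=\frac{v}{u+v}\det R_j.$$

The variable $v$ is independent of $S'$. Also $u\sim\theta\chi^2_p$ with $\theta=\|O^\top x\|^2\le1$, and $u+v\sim\chi^2_m$. For $s\ge0$ this gives
$$\mathbb E_0e^{-sv}=(1+2s)^{-m/2}(1+2\theta s)^{p/2}\le(1+2s)^{-(m-p)/2}.$$
So $v>0$ and $R_{j+1}\succ0$ almost surely. Integrating against $s^{i-1}/(i-1)!$ shows, for $1\le i\le p$, that
$$\mathbb E_0v^{-i}\le\mathbb E(\chi^2_{m-p})^{-i}\le(m-3p)^{-i}\le(4/d)^i.$$

Now reweight the conditional law by $(\det S')^p$ and normalize. The law of $v$ and its independence of $u$ are preserved. The law of $u$ becomes $\theta\chi^2_{3p}$, whose $i$th moment is at most $(5p)^i$ for $i\le p$. Expanding $(1+u/v)^p$ yields
$$\mathbb E_0[(\det R_{j+1})^{-p}\mid\mathcal F_j]\le(1+20p/d)^p\,\mathbb E_0[(\det R_j)^{-p}\mid\mathcal F_j].$$

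*All queries.* Take expectations and iterate. Since $R_0=S^{-1}$,
$$\mathbb E\Big(\frac{\det R_0}{\det R_q}\Big)^p=\frac{\mathbb E_0(\det R_q)^{-p}}{\mathbb E_0(\det R_0)^{-p}}\le e^{20qp^2/d}.$$
Finally, with $\Gamma=\Gamma(\mathcal Q_q)$, we have $\det R_q/\det R_0=\det(I-S^{1/2}\Gamma S^{1/2})\le e^{-\operatorname{tr}(S\Gamma)}$. ∎

### A.3 The Hard Targets

Partition $L$ into blocks of sizes $p$ and $d-p$. Let $\mathcal G$ be the event
$$\tfrac p2I\preceq S\preceq8pI,\qquad\|L\|\le6d,\qquad\|L_{22}^{-1}L_{21}\|\le40\sqrt{d/p}.$$
We check that $\mathbb P(\mathcal G)\ge3/4$ once $p$ exceeds an absolute constant $p_0$.

The singular values of an $m\times k$ standard Gaussian matrix, $m\le k$, lie within $\sqrt m+s$ of $\sqrt k$ except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001). This gives the bounds on $S$ with probability tending to one. It also gives $\|L-ESE^\top\|\le5d$, because this matrix has the same law under $\mathbb P_0$, where it lies between $0$ and $L$.

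For the last condition, $L_{22}^{-1}L_{21}$ has the law of $(G_2^\dagger)^\top G_1^\top$ for independent standard Gaussians $G_1\in\mathbb R^{p\times d}$ and $G_2\in\mathbb R^{(d-p)\times d}$. By Halko et al. (2011, Propositions 10.1 and 10.2), its expected norm is at most
$$\mathbb E\|G_2^\dagger\|_F+\sqrt p\,\mathbb E\|G_2^\dagger\|\le\sqrt{\tfrac{d-p}{p-1}}+e\sqrt{d/p}\le4\sqrt{d/p}.$$
Markov's inequality bounds the failure probability by $1/10$.

Now let $p=Jr$. Split the first $p$ coordinates into $J$ blocks of size $r$, with projectors $P_1,\dots,P_J$. Write $\operatorname{tr}_i$ for the trace over block $i$. Set
$$h=p/d,\qquad D=\operatorname{diag}(\sqrt h\,I_p,\ I_{d-p}).$$
For an amplitude $0<a\le1/24$ and $x,y\in[0,1]$, define
$$\Sigma(x,y,i)=\tfrac12I-\frac{ax}{d}DLD+16ah^2y\,P_i.\tag{3}$$
On $\mathcal G$ these matrices lie between $I/4$ and $I$. By Lemma A.1, changing $x$ by $s$ moves the target by at most $6a\sqrt d\,|s|$ in BW distance. Changing $y$ by $s$ moves it by at most $16ah^2\sqrt r\,|s|$.

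**Lemma A.3.** *Let $X\succeq0$ have range in an $r$-dimensional subspace $\mathcal U$ with $D\mathcal U\subseteq\mathcal Q$. On $\mathcal G$,*
$$\operatorname{gap}(X,\Sigma(1,1,i))\ge g\,\big(r-16p\operatorname{tr}_i\Gamma(\mathcal Q)\big),\qquad g=\frac{ah^2}{201}.$$

*Proof.* Write $\Sigma=\Sigma(1,1,i)$, so that
$$\Sigma-\tfrac12I=\frac ad\,D(16pP_i-L)D.$$
For $z\in\mathbb R^p$ supported on block $i$, let $v=D^{-1}(z,-L_{22}^{-1}L_{21}z)$. Then
$$v^\top(\Sigma-\tfrac12I)v=\frac ad\big(16p\|z\|^2-z^\top Sz\big)\ge8ah\|z\|^2,\qquad\|v\|^2\le\frac{1601}{h}\|z\|^2.$$
These vectors form an $r$-dimensional space, so $\lambda_r(\Sigma)\ge\frac12+g$.

The number of Ritz values of $\Sigma$ on $\mathcal U$ that exceed $\frac12$ is at most the positive index of the form $16pP_i-L$ on $\mathcal Q$. That index counts the eigenvalues above $1$ of
$$16p\,(Q^\top LQ)^{-1/2}Q^\top P_iQ(Q^\top LQ)^{-1/2}\succeq0.$$
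It is therefore at most the trace, which is $16p\operatorname{tr}_i\Gamma(\mathcal Q)$. Every remaining Ritz value contributes at least $g$ to (2). ∎

### A.4 Proofs of the Two General Lower Bounds

**Proposition A.4.** *There are absolute constants $c,C_0>0$ such that the following hold for all integers $K,\tau\ge1$.*

*(a) If $d\ge C_0K\tau r$, every $K$-tracker satisfies*
$$\operatorname{Err}\ge cr\min\Big\{\bar\delta\tau,\ \frac1{(K\tau)^2},\ \frac{\bar\delta\sqrt n}{K^3\tau^2}\Big\}.$$

*(b) If $d\ge C_0K\tau(r+\sqrt B)$, every $K$-tracker with $B$ bits of state satisfies*
$$\operatorname{Err}\ge cr\min\{\bar\delta\tau,\ (K\tau)^{-2}\}.$$

*Proof.* Let $p=Jr$ be the largest multiple of $r$ not exceeding $10^{-5}d/(K\tau)$. For large $C_0$,
$$p\ge p_0,\qquad h\asymp\frac1{K\tau},\qquad J\tau\asymp\frac nK.$$
In case (b) we also have $B\le p^2/256$. It suffices to bound the expected average gap on a random admissible sequence.

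A *cycle with index $i$* lasts $3\tau$ rounds and uses (3) with $x=1$. The parameter $y$ rises linearly from $0$ to $1$ in $\tau$ rounds. It stays at $1$ for $\tau$ *plateau* rounds, and returns to $0$ in $\tau$ rounds.

We simulate the tracker using products with $L$. Each product with (3) costs one query. After each output, we also query a basis of $D\mathcal U$, where $\mathcal U$ is an $r$-dimensional space containing the output's range. Thus $4J\tau$ rounds cost $q\le8K\tau p\le8\cdot10^{-5}d$ queries. We will use
$$32\cdot\frac{20qp}{d}\le\frac p8,\qquad\text{and}\qquad 16p\operatorname{tr}\Gamma\le32\operatorname{tr}(S\Gamma)\ \text{ on }\mathcal G.\tag{4}$$

If $\mathcal G$ fails, the actual target is held at $I/2$ and its gap is nonnegative. The simulation uses (3) for every $L$, with the tracker extended arbitrarily, within its budgets, to impossible transcripts. The two runs agree on $\mathcal G$. This lets us apply Lemma A.2 without conditioning on $\mathcal G$.

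*(a)* Use independent phases of $5J\tau$ rounds. In each phase:

1. Draw $L\sim\mathbb P$ and raise $x$ from $0$ to $1$ over $J\tau$ rounds, with $y=0$.
2. Run $J$ cycles with independent uniform indices $i_1,\dots,i_J$.
3. Lower $x$ to $0$ over $J\tau$ rounds.

The sequence is admissible for
$$a=\min\Big\{\frac1{24},\ \frac{\bar\delta\tau}{16h^2},\ \frac{\delta J\tau}{6\sqrt d}\Big\}.$$

Let $\Gamma_j$ correspond to the span of all queries in the phase through cycle $j$, with $\Gamma_0$ taken just before the first cycle. Conditional on the seed, earlier phases and the indices, the simulation is deterministic. Lemma A.2, Jensen's inequality and (4) give
$$\mathbb E[\mathbf 1_{\mathcal G}\,16p\operatorname{tr}\Gamma_J]\le p/8.$$
The index $i_j$ is independent of $(L,\Gamma_{j-1})$, and $\Gamma_j\succeq\Gamma_{j-1}$. Hence
$$\sum_{j=1}^J\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}_{i_j}\Gamma_j]\le\sum_{j=1}^J\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\frac{\operatorname{tr}\Gamma_{j-1}}J+\operatorname{tr}(\Gamma_j-\Gamma_{j-1})\Big)\Big]\le2\,\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}\Gamma_J].$$
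By Lemma A.3, the plateau rounds of a phase have expected total gap at least $\tau g(3p/4-p/4)$. The average per round is at least $gr/10$. Substituting $g=ah^2/201$ proves (a).

*(b)* Take $a=\min\{1/24,\bar\delta\tau/(16h^2)\}$. Draw $L$ once and raise $x$ to $1$ over $\lceil\sqrt d/\delta\rceil$ rounds. Then run cycles forever, with independent uniform indices.

Fix a cycle and the seed. For each state $\sigma$, consider the deterministic algorithm that simulates this cycle from $\sigma$ once for each of the $J$ indices. It simulates $3J\tau$ rounds. Let $\Gamma^\sigma$ correspond to the span of all its queries. By Jensen's inequality and Lemma A.2,
$$\mathbb E\max_\sigma\operatorname{tr}(S\Gamma^\sigma)\le\frac1p\log\sum_\sigma\mathbb Ee^{p\operatorname{tr}(S\Gamma^\sigma)}\le\frac Bp+\frac{20qp}d.$$
With (4), this gives $\mathbb E[\mathbf 1_{\mathcal G}\max_\sigma16p\operatorname{tr}\Gamma^\sigma]\le p/4$.

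The actual index is independent of $L$ and of the actual starting state. By Lemma A.3, each plateau round therefore has expected gap at least $g(3r/4-p/(4J))=gr/2$. Asymptotically, a third of all rounds are plateau rounds. ∎

*Proof of Theorem 4.1.* Apply (a) with $\tau=\lfloor\tau_*\rfloor$. Its hypothesis holds when $n\ge(C_0K)^{6/5}$. Since $\tau^3\le\min\{\sqrt n,1/\bar\delta\}$, the minimum in (a) is at least $K^{-3}\bar\delta\tau$. ∎

*Proof of Theorem 4.2.* Apply (b) with
$$\tau=\Big\lfloor\min\Big\{\bar\delta^{-1/3},\ \frac d{C_0K(r+\sqrt B)}\Big\}\Big\rfloor.$$
If $\tau\ge1$, the minimum in (b) is at least $K^{-2}\bar\delta\tau$, as required. If $\tau=0$, the claimed bound is at most a constant depending on $K$ times $r\bar\delta$, so it follows from Theorem 4.1. ∎

### A.5 The Speed Limit of ITSPACE

*Proof of Proposition 4.3.* Let $\tau=\lceil\bar\delta^{-1/2}\rceil$ and $g=1/(8K\tau)$. For mutually orthogonal rank-$r$ projectors $P_1,P_2$, set
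$$\Sigma(s)=(1-g)I+g\big((1-s)P_1+sP_2\big).$$
Periodically hold $s=0$, raise it linearly, hold $s=1$, and lower it, spending $\tau$ rounds on each part. The drift is at most $g\sqrt{2r}/\tau\le\delta$.

In (1), put $M=(Y^\top\Sigma Y)^{1/2}$, $V=YM^{-1}$ and $H=(1-\alpha)M+\alpha I$. Since $V^\top\Sigma V=I$, the singular values of $V$ lie in $[1,2]$. Also
$$Y^+H^{-1}=V-(I-\Sigma)V\,\alpha H^{-1},\qquad\|\alpha H^{-1}\|\le1.$$
The perturbation of $V$ has norm at most $2g<1$. So the rank is preserved, and the projector onto the range moves by at most $2g$ in operator norm.

Pair each round that holds $s=0$ with the round $2\tau$ later. Their range projectors satisfy $\|\Pi-\Pi'\|\le4K\tau g=\frac12$. By (2), their gaps sum to at least
$$g(r-\operatorname{tr}P_1\Pi)+g(r-\operatorname{tr}P_2\Pi')\ge gr/2.$$
The average gap is thus at least $gr/8\ge c_Kr\bar\delta^{1/2}$. ∎

### A.6 Four Tools for the Upper Bound

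Put $\beta=e^{-2\ell}$.

**Lemma A.5 (Sketching an Increment).** *Let $\Delta$ be fixed and symmetric, and let $\Omega\in\mathbb R^{d\times r}$ be standard Gaussian. From $\Omega$ and $\Delta\Omega$ one can compute a symmetric $\widehat\Delta$ such that, with probability at least $1-\beta$,*
$$\|\Delta-\widehat\Delta\|\le C\sqrt{\ell/r}\,\|\Delta\|_F.$$

*Proof.* If $r\le C\ell$, take $\widehat\Delta=0$. Otherwise let $m=\lfloor r/6\rfloor$, and take disjoint column blocks $\Omega_1,\Omega_2$ of widths $2m$ and $4m$. Let $Q$ be an orthonormal basis of the range of $\Delta\Omega_1$, and put $R=(I-QQ^\top)\Delta$. Halko et al. (2011, Corollary 10.9) give
$$\|R\|\le C\big(\sigma_{m+1}(\Delta)+\|\Delta\|_F/\sqrt m\big)\le2C\|\Delta\|_F/\sqrt m$$
except with probability $6e^{-m}$.

The computable matrix $Q(\Omega_2^\top Q)^\dagger\Omega_2^\top\Delta$ differs from $\Delta$ by $Q(\Omega_2^\top Q)^\dagger\Omega_2^\top R-R$. Gaussian concentration gives
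$$\|(\Omega_2^\top Q)^\dagger\|\le4/\sqrt m,\qquad\|\Omega_2^\top R\|\le\|R\|_F+3\sqrt m\,\|R\|$$
except with probability $Ce^{-cm}$. Symmetrizing does not increase the error. ∎

**Lemma A.6 (Perturbed Power Iteration).** *Let $k=\lceil C\ell\rceil$. Let $M$ be symmetric, of dimension between $r$ and $d$, and let $M_1,\dots,M_k$ be fixed matrices with $\|M_j-M\|\le\nu$. One block product with each $M_j$ yields an $r$-dimensional space $\mathcal Q$ and a number $s\ge0$ such that, with probability at least $1-\beta$, all unit vectors $y$ satisfy*
$$y\in\mathcal Q\ \Rightarrow\ \|My\|\ge0.99s-2k\nu,\qquad y\perp\mathcal Q\ \Rightarrow\ \|My\|\le1.01s+2k\nu.$$

*Proof.* Let $\Phi=M_k\cdots M_1$ and draw a standard Gaussian $\Xi$ with $r$ columns. Choose $\mathcal Q\supseteq\operatorname{range}(\Phi\Xi)$ and $s=\sigma_r(\Phi\Xi)^{1/k}$.

Put $f(x)=\|Mx\|/\|x\|$. For a unit vector $x$ and $x'=M_jx\ne0$,
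$$\|Mx'\|\ge\langle Mx,x'\rangle\ge\|x'\|(\|x'\|-\nu).$$
Thus $f(x)-\nu\le\|x'\|\le f(x')+\nu$. Iterating gives
$$(f(x)-2k\nu)_+^k\le\frac{\|\Phi x\|}{\|x\|}\le(f(\Phi x)+2k\nu)^k,\tag{5}$$
where the upper bound is for $\Phi x\neq0$. The same holds for $\Phi^\top$.

Let $V$ hold the top $r$ right singular vectors of $\Phi$, and put $\Lambda=Cd/\beta$. With probability at least $1-\beta$, both $\|\Xi\|$ and $\|(V^\top\Xi)^{-1}\|$ are at most $\Lambda$. Then $\sigma_r(\Phi)\le\Lambda s^k$. Our choice of $k$ ensures $(2\Lambda^3)^{1/k}\le1.01$.

The first claim is trivial if $s=0$. Otherwise any $y\in\mathcal Q$ equals $\Phi\Xi z$ with $\|y\|\ge s^k\|\Xi z\|/\Lambda$, and the upper bound in (5) applies.

For a unit $y\perp\mathcal Q$, write $\Phi^\top y=Vz_1+z_2$ with $V^\top z_2=0$. Then $\|z_2\|\le\sigma_r(\Phi)$. Since $\Xi^\top\Phi^\top y=0$, we have $\|z_1\|\le\Lambda^2\|z_2\|$. So $\|\Phi^\top y\|\le2\Lambda^3s^k$, and the lower bound in (5) applies. ∎

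**Lemma A.7 (Perturbed Preconditioned Solves).** *Let $N\succeq\gamma I$, and let a symmetric $\widehat N$ with $\|N-\widehat N\|\le\rho$ be known. Suppose the $j$th product is made with $N_j$, where $\|N_j-N\|\le\eta\le\gamma/6$. Put $\kappa=3(1+\rho/\gamma)$. For $0<\xi<1$, $O(\sqrt\kappa\log(\kappa/\xi))$ products suffice to apply a linear map $R$, not depending on the right-hand side, with*
$$\gamma\|R-N^{-1}\|\le18\eta/\gamma+\xi.$$

*Proof.* Let $H=\widehat N+2\rho I$, so that $N+\rho I\preceq H\preceq N+3\rho I$ and $H\succeq(\kappa\gamma/3)I$. Write $\bar N=H^{-1/2}NH^{-1/2}$, and define $\bar N_j$ likewise. The spectrum of $\bar N$ lies in $[1/\kappa,1]$, and
$$\|\bar N_j-\bar N\|\le\frac{3\eta}{\kappa\gamma}\le\frac1{2\kappa}.$$
With $\omega=1-\kappa^{-1/2}$ and $z_0=z_{-1}=0$, iterate
$$z_{j+1}=\big((1+\omega^2)I-\bar N_j\big)z_j-\omega^2z_{j-1}+y.$$
Then
$$z_j=\sum_{i<j}\Psi_{j-1-i}\big(y-(\bar N_i-\bar N)z_i\big),\qquad\Psi_i=\omega^i\,\mathsf U_i\Big(\frac{(1+\omega^2)I-\bar N}{2\omega}\Big),$$
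where $\mathsf U_i$ is the Chebyshev polynomial of the second kind. Its argument has spectrum in $[0,1]$, so $\|\Psi_i\|\le(i+1)\omega^i$ and $\sum_i\|\Psi_i\|\le\kappa$. The generating function of the $\mathsf U_i$ gives $\sum_i\Psi_i=\bar N^{-1}$.

By induction $\|z_j\|\le2\kappa\|y\|$. Hence
$$\|z_j-\bar N^{-1}y\|\le\Big(\frac{6\kappa\eta}\gamma+\sum_{i\ge j}(i+1)\omega^i\Big)\|y\|.$$
Multiplying the map $y\mapsto z_j$ by $H^{-1/2}$ on both sides gives $R$, and scales this bound by at most $3/(\kappa\gamma)$. ∎

**Lemma A.8 (Freezing).** *Let $A_1,\dots,A_m$ be symmetric. Using one block product with each, one can answer $m$ adaptive block queries so that all answers are exact products with a single symmetric $\widetilde A$, where*
$$\|\widetilde A-A_1\|\le\sum_{j<m}\|A_{j+1}-A_j\|.$$

*Proof.* Let $\Pi_j$ project onto the orthogonal complement of the first $j$ query blocks. Define
$$\widetilde A_1=A_1,\qquad\widetilde A_{j+1}=\widetilde A_j+\Pi_j(A_{j+1}-A_j)\Pi_j.$$
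Answer the $j$th query $Z$ by $\widetilde A_jZ$. Later corrections annihilate $Z$, so every answer agrees with $\widetilde A=\widetilde A_m$.

By induction, $\Pi_{j-1}\widetilde A_j\Pi_{j-1}=\Pi_{j-1}A_j\Pi_{j-1}$. The other blocks of $\widetilde A_j$ are known from earlier answers and symmetry. So the answer can be computed from $A_j\Pi_{j-1}Z$. ∎

The matrix $\widetilde A$ depends on the queries. We therefore use this lemma only for steps whose guarantees hold deterministically for every nearby matrix.

### A.7 Refinement

**Proposition A.9.** *Let $0\preceq A\preceq I$, and let a symmetric $\widehat A$ and $\rho\le1$ with $\|A-\widehat A\|\le\rho$ be known. Let $T\ge C\ell^4$ and $\eta\ge\bar\delta$. Let $A_1,\dots,A_T$ be fixed symmetric matrices with $\|A_j-A\|\le\eta$ and $\|A_{j+1}-A_j\|\le\eta/T$. Put*
$$\varepsilon=C\big(\ell^8\rho/T^2+\ell\eta\big).$$
*One block product with each $A_j$ yields $U\in\mathbb R^{d\times r}$ with orthonormal columns and $0\preceq\Theta\preceq I$ such that, with probability $1-O(\ell\beta)$,*
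$$\lambda_i(U^\top AU)\ge\lambda_i(A)-O(\varepsilon)\quad(i\le r),\qquad\|\Theta-U^\top AU\|=O(\varepsilon).$$

*Proof.* We may assume $\varepsilon<1$. If $d\le Tr$, read all of $\widetilde A$ using Lemma A.8 and return its leading eigenpairs, with eigenvalues clipped to $[0,1]$. So assume $d>Tr$. For a subspace $\mathcal V$, write $A_{\mathcal V}$ for the compression of $A$ to $\mathcal V^\perp$.

*Stage 1: bisection.* Maintain $\mathcal V$ and $a<b$ with $A_{\mathcal V}\preceq bI$, starting from $\mathcal V=\{0\}$ and $[a,b]=[0,1]$. While $\gamma=(b-a)/3\ge\varepsilon$, set
$$N=(b+\gamma)I-A_{\mathcal V},\qquad M=\gamma N^{-1}.$$
Apply Lemma A.6 to $M$, implementing each multiplication by Lemma A.7. The resulting linear maps are determined before the Gaussian start is drawn. Since $\gamma\ge C\ell\eta$, we can ensure $2k\nu\le0.01$.

- Suppose $s<0.4$. Every unit $y\perp\mathcal V\oplus\mathcal Q$ has $y^\top My\le\frac12$. Hence $y^\top Ny\ge1/(y^\top N^{-1}y)\ge2\gamma$, so $y^\top Ay\le b-\gamma$. Replace $\mathcal V$ by $\mathcal V\oplus\mathcal Q$ and $b$ by $b-\gamma$.
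- Suppose $s\ge0.4$. Then $\|My\|\ge0.38$ for unit $y\in\mathcal Q$. Set $a=b-2\gamma$ and record $(\mathcal V,b,\gamma,\mathcal Q)$ as the *witness*, replacing any earlier one.

Each pass shrinks $b-a$ by the factor $2/3$. After $O(\ell)$ passes, $b-a<3\varepsilon$ and $\dim\mathcal V=O(\ell r)$.

*Stage 2: extraction.* Answer the remaining queries by Lemma A.8. They are exact products with some $\widetilde A$ satisfying $\|\widetilde A-A\|\le2\eta\le\varepsilon/100$. Lemma A.7, now with no perturbation and with $\rho+2\eta$ in place of $\rho$, solves shifted systems to accuracy $e^{-C\ell}$. We build a space $\mathcal S\supseteq\mathcal V$ in two steps.

First, use the witness to define $\widetilde N$ and $\widetilde M$ from $\widetilde A$ as above. Then $\|\widetilde M-M\|\le0.02$. For unit $y\in\mathcal Q$, the vector $y'=\widetilde My$ has $\|y'\|\ge1/3$, and
$$y'^\top\widetilde Ny'=\gamma\,y^\top y'\le\gamma\|y'\|\le3\gamma\|y'\|^2.$$
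Thus the Rayleigh quotient of $\widetilde A$ is at least $a$ on the $r$-dimensional space $\widetilde M\mathcal Q$. Add its computed approximation to $\mathcal S$. If there is no witness, then $a=0$, and we add any $r$-dimensional space. Its Rayleigh quotients are at least $a-\varepsilon$.

Second, partition $\widetilde A$ according to the final $\mathcal V\oplus\mathcal V^\perp$ and put $b'=b+\varepsilon$. For $1\le j\le\lceil\log_2(2/\varepsilon)\rceil$, define
$$\gamma_j=2^j\varepsilon,\qquad H_j=\gamma_j\big((b'+\gamma_j)I-\widetilde A_{22}\big)^{-1}.$$
Then $\|H_j\|\le1$. Add the computed columns of $H_j^i\widetilde A_{21}$ to $\mathcal S$, for all $j$ and $1\le i\le C\ell$.

Let $(u_1,u_2)$ be a unit eigenvector of $\widetilde A$ with eigenvalue $\lambda\ge b'+\varepsilon$. Choose $j$ with $\theta=(b'+\gamma_j-\lambda)/\gamma_j\in[0,\frac12]$. Then
$$u_2=(\lambda I-\widetilde A_{22})^{-1}\widetilde A_{21}u_1=\gamma_j^{-1}\sum_{i\ge1}\theta^{i-1}H_j^i\widetilde A_{21}u_1.$$
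The series converges geometrically and $e^{-\ell}\le\varepsilon/d$. For large $C$, the eigenvector is therefore within $\varepsilon/(10d)$ of $\mathcal S$.

Fix $i\le r$. If $\lambda_i(\widetilde A)\ge b+2\varepsilon$, consider the top $i$-dimensional eigenspace of $\widetilde A$. Otherwise $\lambda_i(\widetilde A)<a+5\varepsilon$, and we consider an $i$-dimensional subspace from the first step. In both cases the Rayleigh quotients are at least $\lambda_i(\widetilde A)-6\varepsilon$, and all unit vectors are within $\varepsilon/10$ of $\mathcal S$. Projecting onto $\mathcal S$ shows that its $i$th Ritz value is at least $\lambda_i(\widetilde A)-O(\varepsilon)$.

Multiply $\widetilde A$ by a basis of $\mathcal S$. Return its top $r$ Ritz vectors as $U$, and their Ritz values clipped to $[0,1]$ as $\Theta$. Since $\|\widetilde A-A\|\le\varepsilon$, both conclusions follow.

*Cost.* There are $O(\ell^3)$ block solves, and $\dim\mathcal S=O(\ell^3r)$. The total is $O(\ell^4\sqrt{1+\rho/\varepsilon})$ block products. This is at most $T$ when the constants in the statement are large enough. ∎

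### A.8 Learning the Preconditioner

*Proof of Theorem 4.4.* Let $k$ be as in Lemma A.6. Choose $T=\Theta(\ell^4\tau_*)$ to be a multiple of $k+1$, large enough for Proposition A.9.

*Correcting the drift.* The first block product in each round reveals $\Delta_t\Omega$, where $\Delta_t=\Sigma_t-\Sigma_{t-1}$ and $\|\Delta_t\|_F\le2\delta$. By Lemma A.5, for each $t$ we have $\|\Delta_t-\widehat\Delta_t\|\le\zeta:=C\sqrt\ell\,\bar\delta$, except with probability $\beta$.

For any reference time $t_0$, the second block product can be applied to
$$A_t=\Sigma_t-\sum_{t_0<u\le t}\widehat\Delta_u.$$
These matrices start at $\Sigma_{t_0}$ and are fixed given $\Omega$. While the sketches succeed, they move by at most $\zeta$ per round in operator norm.

*A learning step.* A step runs from time $t_0$ to $t_1=t_0+k+1$. Apply Lemma A.6 with
$$M=\Sigma_{t_0}-\widehat\Sigma,\qquad M_j=A_{t_0+j}-\widehat\Sigma,\qquad\nu=(k+1)\zeta.$$
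Let $\Pi$ project onto $\mathcal Q^\perp$. In the last round, multiply $\Sigma_{t_1}$ by a basis of $\mathcal Q$. This determines
$$\widehat\Sigma^+=\Sigma_{t_1}-\Pi(\Sigma_{t_1}-\widehat\Sigma)\Pi,$$
which replaces $\widehat\Sigma$. Also record
$$\widehat A=\widehat\Sigma^++\Pi\Big(\sum_{t_0<u\le t_1}\widehat\Delta_u\Big)\Pi,\qquad\rho=1.01s+3k\nu.$$
If the step and its sketches succeed, then $\|M\Pi\|\le\rho-\nu$, and so
$$\|\Sigma_{t_1}-\widehat A\|=\|\Pi(A_{t_1}-\widehat\Sigma)\Pi\|\le\rho.$$

Let $\chi=\|M\|_F-\|\Pi M\Pi\|_F$, which is always nonnegative. Suppose the step succeeds and $\rho\ge20k\nu$. Lemma A.6 then gives $\|My\|\ge\rho/2$ for unit $y\in\mathcal Q$. Hence $\|M\|_F^2\ge\|M\Pi\|_F^2+r\rho^2/4$, while $\|M\Pi\|_F\le\sqrt d\,\rho$. It follows that
$$\chi\ge\rho\big(\sqrt{d+r/4}-\sqrt d\big)\ge\frac{r\rho}{9\sqrt d}.$$
Every successful step therefore satisfies
$$\rho\le20k\nu+9\sqrt d\,\chi/r.\tag{6}$$

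The potential $\|\Sigma_t-\widehat\Sigma\|_F$ starts at zero. It increases by at most $2\delta(k+1)-\chi$ over a learning step, and by at most $2\delta$ in any other round. Over the first $m$ epochs, whether or not the steps succeed,
$$\sum\chi\le4\delta Tm.\tag{7}$$

*An epoch.* Run $T/(k+1)$ learning steps and select the one with the smallest $\rho$. Let $A$ be the target at the end of that step, and use that time as the reference time. If $\rho>1$, replace $(\widehat A,\rho)$ by $(0,1)$. Apply Proposition A.9 during the next $T$ rounds with $\eta=2T\zeta$.

Call the epoch successful if all its sketches and power iterations succeed. Applying Lemma A.6 conditionally on $\Omega$ and the past, its failure probability is $O(T\beta)$.

Let $\rho_e$ be the value used in epoch $e$, counted as zero if the epoch fails. The minimum over the steps of an epoch is at most their mean. So (6) and (7) give
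$$\frac1m\sum_{e\le m}\rho_e\le\min\big\{1,\ 20k\nu+36(k+1)\bar\delta\sqrt n\big\}\le C\ell^3\bar\delta\tau_*^3.\tag{8}$$

*The error.* The output $X=U\Theta U^\top$ is used throughout the next epoch, during which $\|\Sigma_t-A\|_F\le8\delta T$. Replacing $A$ by $\Sigma_t$ changes the sum of the top $r$ eigenvalues by at most $8\sqrt r\,\delta T$. It changes $U^\top AU$ by at most the same amount in nuclear norm. After a successful epoch, Lemma A.1 and Proposition A.9 thus give
$$\operatorname{gap}(X,\Sigma_t)\le Cr\big(\ell^8\rho_e/T^2+\ell^{3/2}\bar\delta T\big).$$
The gap is always at most $2r$. Failures therefore add $O(rT\beta)=O(r\bar\delta T)$ in expectation, and the first epoch does not affect the limit. Averaging with (8) and $T=\Theta(\ell^4\tau_*)$ yields $\operatorname{Err}\le C\ell^6r\bar\delta\tau_*$. ∎
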